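# CRANK–NICOLSON MCMC FOR UNIFORMLY ELLIPTIC DIFFUSION BRIDGES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beskos, Roberts, Stuart and Voss showed that the $\theta$-discretisation of the Langevin SPDE for a diffusion bridge can be Metropolis-adjusted on pathspace exactly when $\theta=1/2$. They assumed additive noise and a gradient-plus-linear drift. We remove both restrictions for a nonlinear version of their non-preconditioned scheme. The diffusion coefficient may be any uniformly elliptic function that is bounded together with all its derivatives, and the target may be any law equivalent to the associated bridge. A proposal consists of one forward and one backward SDE with explicit coefficients. We prove that the sampler is well defined if and only if $\theta=1/2$, and we compute its acceptance probability. The mean acceptance probability tends to one with the time step $\Delta t$, with error $O(\Delta t^{1/4})$ for drifts that are bounded together with all their derivatives. If the target density has a moment of order greater than one, the rescaled Dirichlet form of the chain converges on cylinder functions to the Langevin form. The small-step results rest on an exact time-reversal identity for the heat kernel.

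*Keywords:* Diffusion Bridge; MCMC; Multiplicative Noise; Implicit Scheme; Intertwining; Quadratic Variation

AMS Subject Classification: 65C05, 60H35, 60J60

## 1. Introduction

We construct an implicit Langevin sampler for the bridges of the $\mathbb R^d$-valued diffusion

$$dX=b(X)\,du+\sigma(X)\,dW,\quad u\in[0,1],\qquad X_0=x^-,\quad X_1=x^+. \tag{1.1}$$

Beskos, Roberts, Stuart and Voss [5] treated constant $\sigma$, with $b$ a gradient plus a linear term. They discretised two Langevin SPDEs by the $\theta$-method and obtained an implicit algorithm (IA) and a preconditioned one (PIA). Their Theorem 4.1 states that both are well defined on pathspace exactly when $\theta=1/2$, and it gives the acceptance probabilities. They left general drifts and multiplicative noise for future work.

For targets with a density with respect to a Gaussian law, this theory has been taken much further. Cotter, Roberts, Stuart and White [12] give the general function-space formulation, and [4] develops preconditioned gradient samplers for a wider class of diffusion models. Spectral gaps for the preconditioned Crank–Nicolson (pCN) algorithm are proved in [16, 17]. Other non-preconditioned schemes appear in [6, 7].

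A bridge with state-dependent $\sigma$ is in general outside that class, because its quadratic variation is random. The established remedy is to represent the path through its driving noise, usually by a guided process in the manner of Delyon and Hu [13], and to run a Gaussian-reference sampler such as pCN on the noise [11, 15, 18]. This gives valid pathspace algorithms, which may be viewed as extensions of PIA. We know of no corresponding extension of IA, whose moves are driven by white noise acting on the path itself.

This paper provides one. We assume that $\sigma$ is uniformly elliptic and belongs to $C_b^\infty$, the class of functions bounded together with all their derivatives. Let $\tilde\Pi$ be the Brownian bridge from $x^-$ to $x^+$ for the Riemannian metric $(\sigma\sigma^\top)^{-1}$. Our targets are all the probability laws equivalent to $\tilde\Pi$, written $\Pi\approx\tilde\Pi$:

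$$D(x):=\frac{d\Pi}{d\tilde\Pi}(x)\propto\exp\{-\Phi(x)\}. \tag{1.2}$$

The real-valued functional $\Phi$ need only be measurable. We prove the following.

- The sampler is well defined if and only if $\theta=1/2$, and its acceptance probability involves no transition densities (Theorem 4.1). For $\sigma=I$ it is the IA of [5] with standard Brownian bridge as reference law.
- Its mean acceptance probability tends to one as $\Delta t\to0$. For (1.1) with $b\in C_b^\infty$ the error is $O(\Delta t^{1/4})$ (Theorem 5.1 a, b).
- If $D\in L^k(\tilde\Pi)$ for some $k>1$, the rescaled mean square jump of each cylinder function converges to its Langevin Dirichlet form (Theorem 5.1 c).

Several ingredients come from earlier work. Pinning a path by a singular drift is the method of [13]. Noisy copies of the current state serve as auxiliary variables in [22] and, with forward filtering and backward sampling, in [10]. Reversing the sign of a Gaussian innovation is the overrelaxation of [1]. Our time-reversal identity is a pinned, time-inhomogeneous instance of the intertwining couplings of Diaconis and Fill [14] and of Budway, Pal and Shkolnikov [9]. We prove it directly, because the link between the two processes is singular at $u=0$.

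Section 2 rewrites IA as a pair of initial value problems. Section 3 introduces the reference bridge and the Langevin form. Section 4 defines the sampler and establishes the role of $\theta=1/2$. Section 5 treats small time steps, and Section 6 concludes. Appendix A contains the heat kernel estimates and Appendix B the proofs.

## 2. The Additive-Noise Scheme as Two Sweeps

Take $\sigma=I$, $\theta\in(0,1]$ and $\Delta t>0$. Given the current path $x$, the IA proposal $y$ solves

$$y-x=\{m''+q(x)\}\Delta t+\sqrt{2\Delta t}\,\dot W,\qquad m=\theta y+(1-\theta)x, \tag{2.1}$$

with $y_0=x^-$ and $y_1=x^+$. Here $q$ is the explicit part of the drift, which is $-\alpha\nabla\Psi$ in the notation of [5]. Throughout the paper we set

$$\kappa=(\theta\Delta t)^{-1/2},\qquad \tau(u)=\frac{\tanh(\kappa u)}{\kappa},\qquad c=\kappa^2\tau^2=1-\tau',\qquad \vartheta=\frac{1-\theta}{\theta}.$$

The boundary value problem (2.1) can be solved by forward elimination followed by back substitution:

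$$dr=\{\kappa^2\tau(x-r)+\tau q(x)\}\,du+\sqrt{2\theta c}\,dW,\qquad r_0=x^-, \tag{2.2}$$

$$m'=(m-r)/\tau,\qquad m_1=x^+. \tag{2.3}$$

Indeed, (2.3) gives $r=m-\tau m'$, so $dr=c\,m'du-\tau\,dm'$. Inserting this in (2.2) yields

$$-m''=\kappa^2(x-m)+q(x)+\sqrt{2\theta}\,\kappa\dot W,$$

which is (2.1). The singularity of $1/\tau$ enforces the boundary condition at $u=0$; see Lemma 4.1.

Write $\hat z_s=z_{1-s}$ for time reversal, and define $\beta$ by $d\hat x=\hat\tau^{-1}(\hat r-\hat x)\,ds+d\beta$. Then (2.3) is equivalent to

$$d\hat y=\hat\tau^{-1}(\hat r-\hat y)\,ds-\vartheta\,d\beta,\qquad \hat y_0=x^+. \tag{2.4}$$

Thus $x$ and $y$ solve the same backward equation, driven by $\beta$ and $-\vartheta\beta$ respectively. It is this description that we extend to multiplicative noise.

## 3. The Reference Bridge and the Langevin Form

The following conditions hold for the rest of the paper.

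**Assumption 3.1.** *The matrix $\sigma\in C_b^\infty$ is symmetric, and $\sigma_-I\le\sigma\le\sigma_+I$ for constants $0<\sigma_-\le\sigma_+$. The target satisfies (1.2). The vector field $q:\mathbb R^d\to\mathbb R^d$ is bounded and measurable.*

Symmetry is no restriction, since $\sigma$ can be replaced by $(\sigma\sigma^\top)^{1/2}$. The field $q$ is a tuning choice and may be zero.

Put $\Sigma=\sigma^2$ and $\langle v,w\rangle_z=v^\top\Sigma(z)^{-1}w$, with norm $\|v\|_z$. The Euclidean norm and gradient are $|\cdot|$ and $\partial$. The metric has Christoffel map $\Gamma_z(\cdot,\cdot)$, gradient $\nabla=\Sigma\partial$ and Laplacian $\Delta$, where

$$\tfrac12\Delta=\tfrac12\Sigma^{ij}\partial_i\partial_j+\gamma\cdot\partial,\qquad \gamma^k=-\tfrac12\Sigma^{ij}\Gamma^k_{ij}.$$

Let $p_t$ be the heat kernel of $\frac12\Delta$ with respect to Riemannian volume. It is symmetric. The law $\tilde\Pi$ is that of (1.1) with $b=\gamma$.

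By [13, Theorem 6], the bridge (1.1) for a locally Lipschitz, non-explosive drift has the form (1.2) with

$$\Phi(x)=-\int_0^1\langle b-\gamma,\,dx\rangle_x+\frac12\int_0^1\big(\|b\|_x^2-\|\gamma\|_x^2\big)\,du. \tag{3.1}$$

No gradient structure is needed for this.

The Langevin SPDE in the $L^2$ metric induced by $\langle\cdot,\cdot\rangle$ has the formal leading part

$$\partial_tx=\partial_u^2x+\Gamma_x(\partial_ux,\partial_ux)+\sqrt2\,\sigma(x)\,\partial_tw .$$

This equation is singular and requires renormalisation [8]. We use only the corresponding quadratic form. A *cylinder function* is a functional

$$F=H(F_{f_1},\dots,F_{f_n}),\qquad F_f(x)=\int_0^1f(u,x_u)\,du,$$

where $H$ and the $f_i$ are smooth, with bounded derivatives of every positive order. Its $L^2$ derivative is $F'(x)_u=\sum_i\partial_iH\;\partial f_i(u,x_u)$. The *Langevin form* is

$$\mathcal E(F)=\int v_F\,d\Pi,\qquad v_F(x)=\int_0^1F'(x)_u^\top\,\Sigma(x_u)\,F'(x)_u\,du. \tag{3.2}$$

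Up to a factor $1/2$, this is the form used in [19] to construct the stochastic heat equation with values in a manifold.

## 4. The Pathspace Sampler

### 4.1. The Nonlinear Sweeps

We replace the difference $h=z'-z$ by a second-order approximation of the Riemannian logarithm:

$$\ell(z,z')=h+\tfrac12\chi(h)\,\Gamma_z(h,h).$$

Here $\chi$ is smooth, compactly supported and equal to one near zero. After shrinking its support by a dilation, we may assume that

$$|\partial_{z'}\ell-I|\le\frac{\sigma_-}{4\sigma_+}. \tag{4.1}$$

Then $\ell$ is globally Lipschitz, $|\ell-h|\le C|h|^2$, and $h\cdot\ell\ge\frac34|h|^2$.

For a path $r$, let $\mathcal Z(r,\beta)$ denote the solution $z$ of

$$d\hat z=\{\gamma(\hat z)+\hat\tau^{-1}\ell(\hat z,\hat r)\}\,ds+\sigma(\hat z)\,d\beta,\qquad \hat z_0=x^+,\quad 0\le s<1. \tag{4.2}$$

Given the current path $x$, the proposal is generated in two steps.

*Forward sweep.* With a fresh Brownian motion $W$, solve

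$$dr=\{c\,\gamma(r)+\kappa^2\tau\,\ell(r,x)+\tau q(x)\}\,du+\sqrt{2\theta c}\,\sigma(r)\,dW,\qquad r_0=x^-. \tag{4.3}$$

*Backward sweep.* Recover $\beta$ by putting $z=x$ in (4.2), and propose

$$y=\mathcal Z(r,-\vartheta\beta). \tag{4.4}$$

For $\sigma=I$ these steps are (2.2) and (2.4).

Let $K(x,dr)$ be the law of (4.3), and let $R$ be the law of the same equation without the terms in $\ell$ and $q$. We write $\otimes$ for the joint law of $(x,r)$ built from a marginal and a kernel, in either order.

**Lemma 4.1.** *Let $\theta\in(0,1]$ and $\Delta t>0$.*

*a) $K(x,\cdot)\approx R$ for every continuous $x$, and $R$-a.e. path satisfies $\sup_u|r_u-x^-|/u<\infty$.*

*b) For such $r$, if $\beta$ is a constant multiple of a Brownian motion, then $\mathcal Z(r,\beta)_u\to x^-$ a.s. as $u\to0$.*

*c) For such $r$, if $\beta$ is a standard Brownian motion, then the law $P(r,\cdot)$ of $\mathcal Z(r,\beta)$ is equivalent to $\tilde\Pi$.*

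**Proof.** Given in Appendix B. □

It follows that

$$\Pi\otimes K\approx\tilde\Pi\otimes R\approx R\otimes P. \tag{4.5}$$

Under $R\otimes P$, the process $\beta$ is a Brownian motion independent of $r$. Hence (4.4) defines $y$ almost surely as a measurable function of $(x,r)$, and $y$ has the required endpoints.

### 4.2. Quadratic Variation of the Proposal

Let $[z]$ be the matrix quadratic variation of a path. A draw from $\Pi$ satisfies $d[x]_u=\Sigma(x_u)\,du$.

**Proposition 4.1.** *If $x\sim\Pi$, then the proposal (4.4) satisfies $d[y]_u=\vartheta^2\,\Sigma(y_u)\,du$ on $(0,1]$, almost surely.*

**Proof.** Under $R\otimes P$ this follows from (4.2). Convergence in probability of the dyadic sums is preserved under the equivalence (4.5). □

This explains why the backward sweep is nonlinear. If $\theta y+(1-\theta)x$ were continuously differentiable, as it is in (2.1), we would have $d[y]_u=\vartheta^2\Sigma(x_u)\,du$. Such a path could be accepted only if $\Sigma(y_u)=\vartheta^2\Sigma(x_u)$ for every $u$. For $\theta=1/2$ and injective $\Sigma$, this forces $y=x$.

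### 4.3. The Acceptance Probability

Let $\mu$ be the law of $(x,y)$ when $x\sim\Pi$, and let $\mu^\top$ be the law of $(y,x)$. We use Tierney's criterion [21, Theorem 2]. If $\mu\perp\mu^\top$, detailed balance forces almost sure rejection. If $\mu\approx\mu^\top$, the Metropolis–Hastings rule $a=1\wedge d\mu^\top/d\mu$ gives a $\Pi$-reversible chain.

For vector fields $U$ along $r$ and $V$ along $x$, define the forward and backward Itô functionals

$$I^+_\varepsilon(U)=\int_\varepsilon^1\langle U,\,dr-c\gamma(r)\,du\rangle_r-\frac12\int_\varepsilon^1c\,\|U\|_r^2\,du,$$

$$I^-_\varepsilon(V)=\int_0^{1-\varepsilon}\langle\hat V,\,d\hat x-\gamma(\hat x)\,ds\rangle_{\hat x}-\frac12\int_\varepsilon^1\|V\|_x^2\,du .$$

The fields used by the algorithm are

$$U=\frac{\ell(r,x)+\kappa^{-2}q(x)}{\tau},\qquad V=\frac{\ell(x,r)}{\tau}. \tag{4.6}$$

**Theorem 4.1.** *Under Assumption 3.1, let $\theta\in(0,1]$ and $\Delta t>0$.*

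*i) If $\theta\ne1/2$, then $\mu\perp\mu^\top$. If $\theta=1/2$, then $\mu\approx\mu^\top$.*

*ii) For $\theta=1/2$, the auxiliary path $r$ is a.s. a symmetric function of $(x,y)$, and the Metropolis–Hastings acceptance probability is*

$$a(x,y)=1\wedge\frac{\rho(y,r)}{\rho(x,r)},$$

*where*

$$\log\rho(x,r)=-\Phi(x)+I_0^+(U)-\lim_{\varepsilon\to0}\Big\{I_\varepsilon^-(V)+\frac{\|x_\varepsilon-x^-\|_{x^-}^2}{2\varepsilon}+\frac d2\log\varepsilon\Big\}. \tag{4.7}$$

*The limit exists in probability and is finite.*

**Proof.** The details are in Appendix B. The function $\rho$ is proportional to the density of $\Pi\otimes K$ with respect to $R\otimes P$. When $\theta=1/2$, the latter law is preserved by $\beta\mapsto-\beta$, which exchanges $x$ and $y$. □

**Remark 4.1.** For $\sigma=I$, the measure $\mu$ is that of the scheme (2.1). The acceptance probability therefore agrees with the IA formula of [5, Theorem 4.1] for the standard Brownian reference. The other bridges of [5] also satisfy Assumption 3.1, although our proposal for them differs from theirs. We place the linear drift in $\Phi$ and scale the white noise by $\sigma$.

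## 5. Behaviour for Small Time Steps

From now on $\theta=1/2$. Equivalence of $\mu$ and $\mu^\top$ says nothing about how often proposals are accepted. To estimate this, we compare (4.6) with the ideal fields

$$U^*=\nabla_r\log p_\tau(x,r),\qquad V^*=\nabla_x\log p_\tau(x,r).$$

Set $K^*(x,dr)=\exp\{I_0^+(U^*)\}\,R(dr)$. By (A.2), $\sqrt c\,U^*$ grows at most linearly in $r$. Girsanov's theorem therefore shows that $K^*(x,\cdot)$ is a probability law, under which $r$ has drift $c(\gamma+U^*)$. Put $M^*=\tilde\Pi\otimes K^*$.

**Proposition 5.1.** *Let $z\sim\tilde\Pi$, and let $\nu$ be the law of the path $u\mapsto z_{u-\tau(u)}$. Under $M^*$:*

*a) The path $r$ has law $\nu$. Given $r$, the process $\hat x$ is a diffusion started at $x^+$, with drift $\gamma+\hat V^*$ and coefficient $\sigma$.*

*b) For each $u$, the pair $(r_u,x_u)$ has the law of $(z_{u-\tau(u)},z_u)$.*

**Proof.** Given in Appendix B. □

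Thus the ideal forward and backward sweeps describe the same joint law, for every metric satisfying Assumption 3.1 and every $\Delta t$. The explicit sweeps differ from them by $O(\Delta t^{1/2})$ in relative entropy, and this leads to our second theorem.

**Theorem 5.1.** *Under Assumption 3.1, let $\theta=1/2$ and $x\sim\Pi$. Let $x'$ be the state after one accept/reject step, and put $\bar a(\Delta t)=\mathbb E[a(x,y)]$.*

*a) $\bar a(\Delta t)\to1$ as $\Delta t\to0$.*

*b) If $\Pi$ is the bridge (1.1) with $b\in C_b^\infty$, then $1-\bar a(\Delta t)\le C\Delta t^{1/4}$ for $\Delta t\le1$, with $C$ independent of $\Delta t$.*

*c) If $D\in L^k(\tilde\Pi)$ for some $k>1$, as is the case in b), then for every cylinder function $F$,*

$$\lim_{\Delta t\to0}\frac{\mathbb E\big[(F(x')-F(x))^2\big]}{2\Delta t}=\mathcal E(F).$$

**Proof.** Given in Appendix B. □

The limit in a) was proved for PIA in [5, Proposition 4.2], and was not established there for IA. Part c) shows that high acceptance does not come from degenerate moves. As measured by mean square jumps, one step corresponds to a time $\Delta t$ of the Langevin dynamics.

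## 6. Conclusions

Written as two sweeps, the implicit algorithm extends to smooth, uniformly elliptic diffusions with non-gradient drift. The value $\theta=1/2$ is again the only admissible one. No nonlinear boundary value problem has to be solved, and the heat kernel enters only the analysis.

Our results concern the pathspace chain in stationarity. We do not prove ergodicity, mixing rates or convergence of trajectories to a solution of the SPDE. The effect of discretising in $u$, and the case of degenerate noise, also remain to be studied.

## APPENDIX

### A. Heat Kernel Estimates

Let $0<t\le1$ and $h=z'-z$. Under Assumption 3.1, the bounds of Aronson [2] and Sheu [20] give

$$C^{-1}t^{-d/2}e^{-C|h|^2/t}\le p_t(z,z')\le Ct^{-d/2}e^{-|h|^2/(Ct)}, \tag{A.1}$$

$$|\nabla_z\log p_t(z,z')|\le C\big(|h|/t+t^{-1/2}\big). \tag{A.2}$$

We also use the classical near-diagonal expansion [3, Chapter 2]. There is $\delta_0>0$ such that, for each $n$ and all sufficiently large $N$,

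$$p_t(z,z')=(2\pi t)^{-d/2}e^{-\operatorname{dist}(z,z')^2/(2t)}\sum_{j=0}^NA_j(z,z')\,t^j+O(t^n) \tag{A.3}$$

uniformly on $|h|\le\delta_0$. The $z$-gradient of the remainder is also $O(t^n)$. The $A_j$ are bounded with bounded derivatives, and $A_0=1+O(|h|^2)$.

The expansion is usually stated for compact manifolds. Here the metric and its inverse are in $C_b^\infty$, so the cut-off parametrix solves the heat equation up to an error that is uniformly $O(t^n)$ in $C^1_b$. The heat semigroup is bounded on $C_b^1$ for $t\le1$, so Duhamel's formula gives (A.3) uniformly.

**Lemma A.1.**

*a) For every $\eta>0$,*

$$\big|\nabla_z\log p_t(z,z')-\ell(z,z')/t\big|\le C_\eta\sqrt t\;e^{\eta|h|^2/t}.$$

*b) For each $L$, uniformly on $|h|\le L\sqrt t$ as $t\to0$,*

$$\log p_t(z,z')=-\tfrac d2\log(2\pi t)-\|h\|_{z'}^2/(2t)+o(1).$$

*c) There is $\eta_0>0$ such that $\mathbb E_{\tilde\Pi}\exp\{\eta_0|x_u-x_v|^2/(u-v)\}\le C$ for $0\le v<u\le1$.*

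**Proof.** a) By (A.2), the left side is at most $C\sqrt t\;t^{-1}(1+|h|/\sqrt t)$. This suffices when $t$ is bounded below. It also suffices when $|h|^2\ge(2/\eta)\,t\log(1/t)$, because then $t^{-1}\le e^{\eta|h|^2/(2t)}$.

In the remaining case $t$ and $h$ are small, and the exponential in (A.3) is at least $t^{C/\eta}$. Taking $n\ge C/\eta+2$ gives

$$\nabla_z\log p_t(z,z')=\exp_z^{-1}(z')/t+O(|h|+t).$$

The geodesic equation gives $\exp_z^{-1}(z')=\ell(z,z')+O(|h|^3)$. The total error is $O(|h|^3/t+|h|+t)$, which proves a).

b) This follows from (A.3) and $\operatorname{dist}(z,z')^2=\|h\|_{z'}^2+O(|h|^3)$.

c) The pair $(x_v,x_u)$ has density proportional to $p_v(x^-,z)\,p_{u-v}(z,z')\,p_{1-u}(z',x^+)$, with $p_0$ read as a point mass. If $u-v\le1/2$, one of the outer times is at least $1/4$, so that factor is bounded. Integrate the other two using (A.1). For longer intervals, split in half and apply Cauchy–Schwarz. □

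Under $\tilde\Pi$, the path is a diffusion with coefficient $\sigma$ in both time directions. Its forward drift is $\gamma+Z^+$ and its backward drift is $\gamma+Z^-$, where

$$Z_u^+=\nabla_x\log p_{1-u}(x_u,x^+),\qquad Z_u^-=\nabla_x\log p_u(x_u,x^-).$$

By (A.2) and Lemma A.1 c), for every finite $k$,

$$\|Z_u^+\|_{L^k}\le C_k(1-u)^{-1/2},\qquad \|Z_u^-\|_{L^k}\le C_ku^{-1/2}. \tag{A.4}$$

In particular, $x$ and $\hat x$ are semimartingales on the closed interval $[0,1]$.

### B. Proofs

*Proof of Lemma 4.1:*

In this proof, constants may depend on $\theta$, $\Delta t$ and $r$.

a) The drift of (4.3) exceeds that of $R$ by $cU$. The function $\sqrt c\,U=\kappa\ell(r,x)+q(x)/\kappa$ grows at most linearly in $r$, so Girsanov's theorem gives equivalence. For $\theta=1/2$ it gives

$$\frac{dK(x,\cdot)}{dR}=\exp I_0^+(U). \tag{B.1}$$

Under $R$, the path is a diffusion with bounded coefficients, run at the clock $u-\tau(u)\le\kappa^2u^3/3$. That diffusion is a.s. $1/3$-Hölder continuous, so $|r_u-x^-|=O(u)$.

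b) Write $e=z-x^-$ and $u=1-s$. Since $\tau(1)u\le\tau(u)\le u$, we have

$$|\ell(z,r)-\ell(z,x^-)|/\tau\le C,\qquad e\cdot\ell(z,x^-)/\tau\le-\tfrac34|e|^2/u .$$

Put $N=|e|^2/u$. By Itô's formula, its drift in $s$ is at most

$$u^{-1}\big(N-\tfrac32N+C|e|+C\big)\le u^{-1}(C-N/4),$$

and its quadratic variation has density at most $CN/u$.

For small $\eta>0$, the drift of $e^{\eta N}$ is therefore at most $(C_1-e^{\eta N})/u$, for some constant $C_1$. Hence $(e^{\eta N}-C_1)/u$ is a local supermartingale, bounded below on each interval $u\ge\varepsilon$. It follows that

$$\sup_{0<u\le1}\mathbb E\exp\{\eta|z_u-x^-|^2/u\}<\infty. \tag{B.2}$$

The drift in (4.2) thus has expected size $O(u^{-1/2})$, which is integrable. So $z_u$ converges a.s. as $u\to0$, and (B.2) identifies the limit as $x^-$.

c) Restrict paths to $[\varepsilon,1]$ and read them backwards. Both $P(r,\cdot)$ and $\tilde\Pi$ are then equivalent to the law of the $\frac12\Delta$-diffusion started at $x^+$. Their densities are $\exp I_\varepsilon^-(V)$ and $p_\varepsilon(x_\varepsilon,x^-)/p_1(x^+,x^-)$ respectively.

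The function $1/\tau-1/u$ is bounded. Together with Lemma A.1 a), this gives, for every $\eta>0$,

$$|V_u-Z_u^-|\le C_\eta\exp\{\eta|x_u-x^-|^2/u\}.$$

The relative entropy of either restricted law with respect to the other is $\frac12\mathbb E\int_\varepsilon^1\|V-Z^-\|_x^2\,du$, with the expectation taken under the first law. By (B.2) and Lemma A.1 c), both entropies are bounded uniformly in $\varepsilon$. Both density martingales are therefore uniformly integrable. This proves equivalence, with

$$\frac{dP(r,\cdot)}{d\tilde\Pi}(x)=\lim_{\varepsilon\to0}\frac{p_1(x^+,x^-)\exp I_\varepsilon^-(V)}{p_\varepsilon(x_\varepsilon,x^-)}\quad\text{a.s.} \tag{B.3}$$

□

*Proof of Theorem 4.1:*

Suppose first that $\theta\ne1/2$, so that $\vartheta^2\ne1$. Choose a subsequence of dyadic partitions of $[1/2,1]$ along which the quadratic variation sums of both $x$ and $y$ converge a.s. Let $\mathcal S$ be the set of paths $z$ whose sums converge along it to $\int_{1/2}^1\Sigma(z_u)\,du$. By Proposition 4.1, $\mu(\mathcal S\times\mathcal S^c)=1$. Hence $\mu\perp\mu^\top$.

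Now let $\theta=1/2$. The variables $(x_\varepsilon-x^-)/\sqrt\varepsilon$ are tight under $\tilde\Pi$, so Lemma A.1 b) applies to the denominator in (B.3). Thus the limit in (4.7) exists in probability and is finite. Combining (1.2), (B.1) and (B.3), we obtain

$$\frac{d(\Pi\otimes K)}{d(R\otimes P)}=C\rho,\qquad 0<\rho<\infty\ \text{ a.s.} \tag{B.4}$$

Let $\Lambda$ be the law of $(x,y,r)$ when $(x,r)\sim R\otimes P$. Under $\Lambda$ we have $x=\mathcal Z(r,\beta)$ and $y=\mathcal Z(r,-\beta)$, with $\beta$ a Brownian motion independent of $r$. So $\Lambda$ is symmetric in $x$ and $y$.

Next we recover $r$ from $(x,y)$. Multiply the equations for $\hat x$ and $\hat y$ by $\sigma(\hat x)^{-1}$ and $\sigma(\hat y)^{-1}$ and add them. The noise cancels, leaving

$$\sum_{z\in\{x,y\}}\sigma(\hat z)^{-1}\{d\hat z-\gamma(\hat z)\,ds\}=\hat\tau^{-1}\sum_{z\in\{x,y\}}\sigma(\hat z)^{-1}\ell(\hat z,\hat r)\,ds .$$

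The integral of the left side is a symmetric measurable function of $(x,y)$. By continuity, it determines the sum on the right for every $s<1$.

By (4.1), the $\hat r$-derivative of each summand on the right has symmetric part at least

$$\Big(\frac1{\sigma_+}-\frac1{\sigma_-}\cdot\frac{\sigma_-}{4\sigma_+}\Big)I=\frac{3}{4\sigma_+}I.$$

The sum is therefore strongly monotone in $\hat r_s$, and so determines it. Hence $r$ is $\Lambda$-a.s. a symmetric measurable function of $(x,y)$.

By (B.4), $\mu$ and $\mu^\top$ have the positive densities $C\rho(x,r)$ and $C\rho(y,r)$ with respect to the $(x,y)$-marginal of $\Lambda$. This proves equivalence and part ii). □

*Proof of Proposition 5.1:*

a) We work under $\tilde\Pi\otimes R$, where $x$ and $r$ are independent. Put $\varphi(u,x,r)=\log p_{\tau(u)}(x,r)$. The kernel solves the heat equation in each variable and $\tau'=1-c$, so

$$\partial_u\varphi=\tfrac12\big(\Delta_x\varphi+\|V^*\|_x^2\big)-\tfrac c2\big(\Delta_r\varphi+\|U^*\|_r^2\big).$$

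On $[\varepsilon,1]$, Itô's formula then gives

$$\begin{aligned}d\varphi={}&\partial_x\varphi\cdot dx+\big\{\Sigma^{ij}(x)\,\partial_{x_i}\partial_{x_j}\varphi+\gamma(x)\cdot\partial_x\varphi+\tfrac12\|V^*\|_x^2\big\}\,du\\&+\langle U^*,\,dr-c\gamma(r)\,du\rangle_r-\tfrac c2\|U^*\|_r^2\,du.\end{aligned}$$

Comparing left-point and right-point Riemann sums, and using $[x,r]=0$, we find

$$\int_0^{1-\varepsilon}\langle\hat V^*,d\hat x\rangle_{\hat x}=-\int_\varepsilon^1\partial_x\varphi\cdot dx-\int_\varepsilon^1\Sigma^{ij}(x)\,\partial_{x_i}\partial_{x_j}\varphi\,du.$$

Consequently

$$\varphi(1,x_1,r_1)-\varphi(\varepsilon,x_\varepsilon,r_\varepsilon)=I_\varepsilon^+(U^*)-I_\varepsilon^-(V^*).$$

We rewrite this as

$$e^{I_\varepsilon^+(U^*)}=\frac{p_{\tau(1)}(x^+,r_1)}{p_1(x^+,x^-)}\cdot L_\varepsilon\cdot\frac{p_\varepsilon(x_\varepsilon,x^-)}{p_{\tau(\varepsilon)}(x_\varepsilon,r_\varepsilon)},\qquad L_\varepsilon=\frac{p_1(x^+,x^-)\,e^{I_\varepsilon^-(V^*)}}{p_\varepsilon(x_\varepsilon,x^-)}.$$

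The first factor is $d\nu/dR$, because $R$ is the law of the $\frac12\Delta$-diffusion run at the clock $u-\tau(u)$.

The third factor tends to one in probability by Lemma A.1 b). Indeed, $\tau(\varepsilon)/\varepsilon\to1$, $r_\varepsilon-x^-=O(\varepsilon)$, and $(x_\varepsilon-x^-)/\sqrt\varepsilon$ is tight.

For fixed $r$, the process $L_{1-s}$ is the stochastic exponential under $\tilde\Pi$ that changes the backward drift from $\gamma+Z^-$ to $\gamma+V^*$. It is a nonnegative supermartingale starting at one. It therefore has a limit $L_0$ with $\mathbb E_{\tilde\Pi}L_0\le1$.

Letting $\varepsilon\to0$ shows that $M^*=L_0\cdot(\tilde\Pi\otimes\nu)$. Since $M^*$ and $\nu$ are probability laws, $\mathbb E_{\tilde\Pi}L_0=1$ for $\nu$-a.e. $r$. Thus $r\sim\nu$ and $L$ is a uniformly integrable martingale. Girsanov's theorem gives the conditional dynamics.

b) The restriction of $K^*(x,\cdot)$ to $[0,u]$ depends only on $x|_{[0,u]}$. Condition on $x_u=\zeta$, and repeat the proof of a) on $[0,u]$ with endpoint $\zeta$. It shows that $r_u$ has the law of the bridge from $x^-$ to $\zeta$ on $[0,u]$, evaluated at time $u-\tau(u)$. This is the claim. □

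*Proof of Theorem 5.1:*

We take $\Delta t\le1$, so that $\kappa=(2/\Delta t)^{1/2}\ge1$. All constants are now independent of $\kappa$. Put

$$M^+=\tilde\Pi\otimes K,\qquad M^-=\nu\otimes P,\qquad e=x-r,$$

and write $\mathbb E^*$ and $\mathbb E^-$ for expectations under $M^*$ and $M^-$.

*Comparison of the three laws.* Proposition 5.1 b) and Lemma A.1 give, for every finite $k$,

$$\|e_u\|_{L^k(M^*)}+\|U_u^*-\ell(r_u,x_u)/\tau\|_{L^k(M^*)}+\|V_u^*-V_u\|_{L^k(M^*)}\le C_k\sqrt{\tau(u)}. \tag{B.5}$$

Also $\tau\le1/\kappa$, $c\le1$ and $c\,|\kappa^{-2}q/\tau|^2=|q|^2/\kappa^2$. By Girsanov's theorem and Proposition 5.1 a), the relative entropies satisfy

$$\begin{aligned}\mathrm{KL}(M^*|M^+)&=\tfrac12\mathbb E^*\!\int_0^1c\,\|U^*-U\|_r^2\,du\le C/\kappa,\\ \mathrm{KL}(M^*|M^-)&=\tfrac12\mathbb E^*\!\int_0^1\|V^*-V\|_x^2\,du\le C/\kappa.\end{aligned}$$

Relative entropy dominates the squared Hellinger distance. Cauchy–Schwarz therefore gives, for any $G\ge0$,

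$$\int G\,d|M^*-M^\pm|\le C\kappa^{-1/2}\big(\|G\|_{L^2(M^*)}+\|G\|_{L^2(M^\pm)}\big). \tag{B.6}$$

In particular, $M^*-M^\pm\to0$ in total variation.

Under $M^*$, the path $x$ has law $\tilde\Pi$, and $r$ is a $\tilde\Pi$-path composed with a 1-Lipschitz map. So the laws of $e$ are tight in $C([0,1],\mathbb R^d)$. With (B.5) and (B.6), this gives

$$\sup_u|e_u|\to0\quad\text{in probability, under }M^*\text{ and under }M^-. \tag{B.7}$$

*The accepted moves.* Let $w=d(DM^+)/dM^-$. By (B.4), $w/\rho$ depends only on $r$, so $a=1\wedge w(y,r)/w(x,r)$. Under $M^-$, the process $\beta$ is a Brownian motion independent of $r$, and the law of $(x,y,r)$ is symmetric in $x$ and $y$. The accepted moves have the sub-probability law

$$\mathcal A=\big(w(x,r)\wedge w(y,r)\big)\,M^-,$$

whose total mass is $\bar a(\Delta t)$.

For a function $G=G(r)\ge0$, put $\delta(G)=\mathbb E^-|w(x,r)-G(r)|$. By symmetry,

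$$1-\bar a(\Delta t)=\tfrac12\mathbb E^-|w(x,r)-w(y,r)|\le\delta(G),\qquad \int d|\mathcal A-GM^-|\le2\delta(G). \tag{B.8}$$

The triangle inequality gives

$$\delta(G)\le\int D\,d|M^+-M^*|+\mathbb E^*|D(x)-G(r)|+\int G\,d|M^*-M^-|. \tag{B.9}$$

*Proof of a).* Let $G\ge0$ be bounded and Lipschitz on $C([0,1],\mathbb R^d)$. Both $M^+$ and $M^*$ have $x$-marginal $\tilde\Pi$. So, for every $L$, the first term of (B.9) is at most $CL\kappa^{-1/2}+2\mathbb E_{\tilde\Pi}(D-L)^+$, and it tends to zero. The last term tends to zero by (B.6). Using (B.7) in the middle term, we obtain

$$\limsup_{\kappa\to\infty}\delta(G)\le\|D-G\|_{L^1(\tilde\Pi)}. \tag{B.10}$$

The right side can be made arbitrarily small, so (B.8) proves a).

*Proof of b).* In Stratonovich form, (3.1) reads

$$\Phi(x)=-\int_0^1\omega(x)\circ dx+\int_0^1\Psi(x)\,du,\qquad \omega=\Sigma^{-1}(b-\gamma),$$

with $\omega,\Psi\in C_b^\infty$. The function $D^2$ is at most a constant times the density of the bridge with drift $2b-\gamma$. Hence $D\in L^2(\tilde\Pi)$.

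Let $\Phi(r)$ be the same Stratonovich expression evaluated along $r$. We claim that

$$\|\Phi(x)-\Phi(r)\|_{L^2(M^*)}\le C\kappa^{-1/2}. \tag{B.11}$$

For the $\Psi$ term this follows from (B.5). For the line integral, put $\Omega_{ij}=\partial_i\omega_j-\partial_j\omega_i$ and

$$S=\int_0^1\omega(r+te)\cdot e\,dt,\qquad \Omega_1=\int_0^1t\,\Omega(r+te)\,dt,\qquad \Omega_2=\int_0^1(1-t)\,\Omega(r+te)\,dt.$$

Differentiating $S$ and integrating by parts in $t$ gives

$$\omega(x)\circ dx-\omega(r)\circ dr=dS+e^\top\Omega_1\circ dx+e^\top\Omega_2\circ dr.$$

Under $M^*$, the processes $x$ and $r$ have forward drifts $\gamma+Z^+$ and $c(\gamma+U^*)$, and they are driven by independent Brownian motions. We bound each contribution in $L^2$, using (B.5).

- The boundary terms and the martingale integrands are $O(|e|)$, so they contribute $O(\kappa^{-1/2})$.
- The Itô corrections are $O(|e|)\,du$. The terms of order one vanish, because $\Omega_1$ and $\Omega_2$ are antisymmetric and $\Sigma$ is symmetric.
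- The drift of $x$ contributes at most $C\kappa^{-1/2}\int_0^1(1-u)^{-1/2}du$, by (A.4).
- The drift of $r$ is $(c/\tau)e$ plus a term bounded in $L^4$. Since $e^\top\Omega_2e=0$, it too contributes $O(\kappa^{-1/2})$.

This proves (B.11).

Now take $G=\mathbb E^*[D(x)\mid r]$, so that $\|G\|_{L^2(\nu)}\le\|D\|_{L^2(\tilde\Pi)}$. By (B.6), the outer terms of (B.9) are $O(\kappa^{-1/2})$. Let $\bar x$ be a conditionally independent copy of $x$ given $r$, under $M^*$. Then

$$\mathbb E^*|D(x)-G(r)|\le\mathbb E|D(x)-D(\bar x)|\le\mathbb E\big[(D(x)+D(\bar x))\,|\Phi(x)-\Phi(\bar x)|\big]\le C\kappa^{-1/2},$$

by Cauchy–Schwarz and (B.11). Since $\kappa^{-1/2}=(\Delta t/2)^{1/4}$, part b) follows from (B.8).

*Proof of c).* The quantity in the statement equals $\frac14\int Y^2\,d\mathcal A$, where $Y=\kappa\{F(y)-F(x)\}$. We find the limit law of $Y$ and then prove uniform integrability.

*Step 1: an expansion under $M^-$.* Let $f$ be one of the $f_i$. Evaluating derivatives of $f$ at $(u,r)$, define

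$$\Theta(u,e,r)=\partial f\cdot e+\tfrac14\big\{\partial^2f(e,e)+\partial f\cdot\Gamma_r(e,e)\big\}.$$

Since $\ell(x,r)=-e+\frac12\Gamma_r(e,e)+O(|e|^3)$, Taylor's formula gives

$$\partial_e\Theta\cdot\ell(x,r)=-\{f(u,x)-f(u,r)\}+O(|e|^3). \tag{B.12}$$

By (B.5) and the substitution $v=\kappa u$,

$$\mathbb E^*\!\int_0^1\Big\{\frac{|e|^3}{\tau}+\Big(\frac1\tau-\kappa\Big)|e|\Big\}du\le C\kappa^{-1/2}\Big(1+\int_0^\infty(\coth v-1)\sqrt{\tanh v}\,dv\Big). \tag{B.13}$$

By (B.6), the integral on the left also tends to zero in probability under $M^-$.

Under $M^-$, the process $\hat r$ is a time-changed reversed bridge, independent of $\beta$. Its quadratic variation has bounded density. By (A.4), the total variation of its drift is bounded in $L^1$, uniformly in $\kappa$. Moreover,

$$d\hat e=\hat\tau^{-1}\ell(\hat x,\hat r)\,ds+\gamma(\hat r+\hat e)\,ds+\sigma(\hat r+\hat e)\,d\beta-d\hat r.$$

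Apply Itô's formula to $\Theta(1-s,\hat e_s,\hat r_s)$ on $[0,1]$. The boundary values are $o_P(1)$ by (B.7). The term containing $\hat\tau^{-1}$ equals $-\kappa\{F_f(x)-F_f(r)\}+o_P(1)$, by (B.12) and (B.13).

Every other term is an integral against $ds$, $d\beta$ or $d\hat r$, whose integrand differs from its value at $e=0$ by at most $C(|e|+|e|^2)$. By (B.7), setting $e=0$ in these terms costs $o_P(1)$. Hence

$$\kappa\{F_f(x)-F_f(r)\}=N_f+J_f(r)+o_P(1),\qquad N_f=\int_0^1\partial f(1-s,\hat r_s)^\top\sigma(\hat r_s)\,d\beta_s,$$

where $J_f$ depends only on $r$ and $\kappa$.

By symmetry, the same expansion holds for $y$, with $-N_f$ in place of $N_f$ and the same $J_f(r)$. Subtracting and expanding $H$, we obtain

$$Y=-2\sum_i\partial_iH\big(F_{f_1}(r),\dots,F_{f_n}(r)\big)\,N_{f_i}+o_P(1).$$

Given $r$, the leading term is centred Gaussian with variance $4v_F(r)$.

*Step 2: the limit law.* Let $\psi$ be bounded and Lipschitz, let $\xi$ be a standard normal variable, and let $G$ be as in the proof of a). The function $v_F$ is bounded and continuous, and $\nu\to\tilde\Pi$ weakly. Step 1 therefore gives

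$$\mathbb E^-[G(r)\psi(Y)]\to\int G\;\mathbb E\psi\big(2\sqrt{v_F}\,\xi\big)\,d\tilde\Pi.$$

Use (B.8) and (B.10), and let $G\to D$ in $L^1(\tilde\Pi)$. The result is

$$\int\psi(Y)\,d\mathcal A\to\int\mathbb E\psi\big(2\sqrt{v_F}\,\xi\big)\,d\Pi. \tag{B.14}$$

*Step 3: uniform integrability.* We show that, for every $j\ge2$,

$$\|\kappa\{F_f(x)-F_f(r)\}\|_{L^j(M^+)}\le C_j. \tag{B.15}$$

Put $\lambda(u)=\kappa\tanh(\kappa u)$, so that $0\le\lambda\le\kappa$ and $\int_0^1(\kappa-\lambda)\,du\le\log2$. Under $M^+$,

$$de=-\lambda\,\ell(r,x)\,du+\Xi\,du+\sigma(x)\,dB-\sqrt c\,\sigma(r)\,dW,\qquad e_0=0.$$

Here $B$ and $W$ are independent Brownian motions, and $\|\Xi_u\|_{L^j}\le C_j(1-u)^{-1/2}$ by (A.4).

Let $n(u)=\|(\kappa^{-1}+|e_u|^2)^{1/2}\|_{L^j}$, which is finite by Gronwall's inequality. Itô's formula, Hölder's inequality and $e\cdot\ell(r,x)\ge\frac34|e|^2$ give

$$n'\le-\tfrac34\lambda n+C\big\{\kappa^{1/2}+(1-u)^{-1/2}\big\},\qquad n(0)=\kappa^{-1/2}.$$

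Since $\int_v^u\lambda\ge\kappa(u-v)-\log2$ and $1-v\ge u-v$, it follows that

$$n(u)\le\kappa^{-1/2}+C\int_0^u\exp\{-\tfrac34\kappa(u-v)\}\big\{\kappa^{1/2}+(u-v)^{-1/2}\big\}\,dv\le C\kappa^{-1/2}.$$

By Taylor's formula,

$$\kappa\{F_f(x)-F_f(r)\}=\int_0^1\lambda\,\partial f(u,x)\cdot\ell(r,x)\,du+O\Big(\int_0^1\big\{(\kappa-\lambda)|e|+\kappa|e|^2\big\}\,du\Big).$$

The remainder is bounded in every $L^j$. Put $\zeta_u=\partial f(u,x_u)$. By Itô's product rule, the main term equals

$$-\zeta_1\cdot e_1+\int_0^1\zeta\cdot\big\{\Xi\,du+\sigma(x)\,dB-\sqrt c\,\sigma(r)\,dW\big\}+\int_0^1e\cdot d\zeta+\operatorname{tr}[\zeta,e]_1.$$

Each of these terms is bounded in every $L^j$, by (A.4) and the bound on $n$. This proves (B.15).

Finally, the $(x,r)$-marginal and the $(y,r)$-marginal of $\mathcal A$ are both dominated by $DM^+$. Hence

$$\int Y^4\,d\mathcal A\le16\int\big|\kappa\{F(x)-F(r)\}\big|^4D(x)\,dM^+\le C.$$

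The last bound uses Hölder's inequality, $D\in L^k(\tilde\Pi)$, the Lipschitz property of $H$ and (B.15). So (B.14) extends to $\psi(t)=t^2$, and

$$\frac14\int Y^2\,d\mathcal A\to\int v_F\,d\Pi=\mathcal E(F).$$

□
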